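\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cN}{\mathcal{N}}

\title{Volume compression via random features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leroux and Rademacher showed that deep random sign features preserve small distances up to a multiplicative error, at a cost that depends polylogarithmically on the smallest distance. We ask whether random features can do the same for the volume spanned by $k\ge3$ unit vectors. They cannot. Suppose that the features are arbitrary one-bit functions of independent Gaussian projections, and that each stored bit is flipped with a small constant probability. We prove that recovering volumes of size at least $m$, with fixed relative error and failure probability $\delta\le m$, takes
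\[
\Theta\bigl(m^{-\min(k-2,\,4)}\log(1/\delta)\bigr)
\]
features. For $k=3,4,5$ this is attained by features that oscillate in the logarithm of a projection. For $k\ge6$ it is attained by random hyperplanes.

Without noise we prove a lower bound with exponent $\min((k-2)/2,4)$, which is sharp for $k\ge10$. We also show that the deep sign maps need $\Omega(m^{-4})$ output bits at every depth $\ell\ge2$, whatever their hidden widths. For triples this is worse than depth one.
\end{abstract}

\section{Introduction}

Random projection preserves more than distances. For unit vectors $x_1,\dots,x_k\in\R^d$ with Gram matrix $G$, let
\[
V=V(G)=\sqrt{\det G}\in[0,1]
\]
be the volume of the parallelepiped that they span. It measures how far they are from being linearly dependent. For fixed $k$, a Gaussian projection of $n$ points to $O(\epsilon^{-2}\log n)$ dimensions preserves all such volumes, however small, up to a factor $1\pm\epsilon$ \cite{Magen,MZ}. The projected coordinates are real numbers. We are interested in what survives when every coordinate is a single bit.

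For pairs, a good deal survives. Leroux and Rademacher \cite{LR} study the map $\varphi_\ell$ obtained by composing $\ell$ independent layers
\[
x\mapsto D_j^{-1/2}\bigl(\sign\langle x,Z_i\rangle\bigr)_{i\le D_j},\qquad j=1,\dots,\ell,
\]
with standard Gaussian vectors $Z_i$. With depth about $\log_2\log_2(1/m)$ and $O(\epsilon^{-2}\log n\,(\log\frac1m)^{2.31})$ output bits, they recover distances of size at least $m$ up to a factor $1\pm\epsilon$, assuming $\epsilon<1-|\langle x,y\rangle|$. Their maps treat $y$ and $-y$ alike, and the proof of \cite[Theorem 6]{LR} in fact controls the relative error in $1-|\langle x,y\rangle|$. In other words, it controls the relative error in the area $(1-\langle x,y\rangle^2)^{1/2}$. So depth magnifies the near dependence of two vectors. Can depth, or any other choice of nonlinearity, magnify the near dependence of three or more?

We allow very general nonlinearities. A \emph{feature} with $q$ values is a measurable map $\sigma$ from some $\R^D$ to the probability vectors $(\sigma_s)_{s\in[q]}$. To apply it, we draw one $D\times d$ standard Gaussian matrix $Z$. Each point $x$ then stores the symbol $s$ with probability $\sigma_s(Zx)$, independently of the other points. There is no restriction on $D$ or $\sigma$, so a single feature may be a whole deep network.

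A \emph{scheme} of length $N$ consists of a random sequence of $N$ features and a decoder. The features are applied with Gaussian matrices that are independent of each other and of the sequence. The decoder sees the features and the $kN$ symbols of a $k$-tuple. As in \cite{LR}, it does not see the Gaussian matrices.

For $0\le\gamma<1/q$, call a scheme \emph{$\gamma$-noisy} if all its features satisfy $\sigma_s\ge\gamma$ everywhere. This is the same as replacing each stored symbol by a uniform one with probability $q\gamma$. For $q=2$ it means flipping each bit with probability $\gamma$. Such noise is harmless to the recovery method of \cite{LR}, since it only multiplies the expected inner product of two sketches by $(1-2\gamma)^2$.

Let $N_\gamma=N_\gamma(k,q,m,\epsilon,\delta)$ be the least length of a $\gamma$-noisy scheme which, for every $k$-tuple with $V\ge m$, reports $(1\pm\epsilon)V$ with probability at least $1-\delta$. This number is the same for all $d\ge k$. We always assume $0<m,\epsilon,\delta\le1/8$.

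\begin{theorem}\label{thm:main}
Fix $k\ge3$, $q\ge2$, $0<\gamma<1/q$ and $\epsilon$. For $\delta\le m$,
\[
N_\gamma=\Theta\bigl(m^{-\min(k-2,\,4)}\log(1/\delta)\bigr).
\]
More precisely, the following hold for all $m,\epsilon,\delta$, where $c,C>0$ depend only on $k,q,\gamma$ and $C_\epsilon$ also depends on $\epsilon$.
\begin{enumerate}
\item[(a)] $N_\gamma\ge c\,\epsilon^{-2}m^{-\min(k-2,4)}\log\frac1\delta$.
\item[(b)] $N_\gamma\le C_\epsilon\, m^{-(k-2)}\log\frac1{m\delta}$. If $q\ge2k$, then $N_\gamma\le C\epsilon^{-2}m^{-(k-2)}\log\frac1{\epsilon m\delta}$.
\item[(c)] $N_\gamma\le C\epsilon^{-2}m^{-4}\log\frac1\delta$.
\end{enumerate}
Parts (b) and (c) also hold for $\gamma=0$.
\end{theorem}

When $\delta\le\epsilon m$, and $q\ge2k$ or $k\ge6$, the dependence on $\epsilon$ is sharp as well. For a set of $n$ points and fixed $\epsilon$, a union bound gives a sketch with $O(m^{-\min(k-2,4)}\log(n/m))$ bits per point that serves all $k$-tuples of volume at least $m$. For $k=2$, the proof of (b) gives $\log(1/m)$ in place of $m^{-(k-2)}$. The polylogarithmic cost for pairs is thus the first term in the sequence of exponents $0,1,2,3,4,4,4,\dots$

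The cost remains polynomial when there is no noise.

\begin{theorem}\label{thm:noiseless}
For $k\ge3$ there is $c_k>0$ such that
$N_0\ge c_k\,q^{-k}\epsilon^{-2}m^{-\min((k-2)/2,\,4)}$.
In particular, $N_0=\Theta(\epsilon^{-2}m^{-4})$ for fixed $k\ge10$, $q$ and $\delta$.
\end{theorem}

For $3\le k\le9$ we do not determine the noiseless exponent. Our bounds place it between $(k-2)/2$ and $\min(k-2,4)$.

When $\ell\ge2$, the output bits of $\varphi_\ell$ share their hidden layers, so they do not form a scheme in the above sense. We treat these maps separately.

\begin{theorem}\label{thm:deep}
Let $d\ge k\ge3$ and $\ell\ge2$, and let the widths $D_1,\dots,D_\ell$ be arbitrary. Suppose that, for every $k$-tuple with $V\ge m$, a decoder reports $(1\pm\frac18)V$ from $\varphi_\ell(x_1),\dots,\varphi_\ell(x_k)$ with probability at least $7/8$. Then $D_\ell\ge c_k m^{-4}$, where $c_k>0$ depends only on $k$.
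\end{theorem}

For triples, depth therefore does harm. Indeed, let $p_0,\dots,p_3$ be the probabilities of the four ways in which a random hyperplane can split three points, or fail to split them. If $\theta_1,\theta_2,\theta_3$ are the angles between the points and $s$ is half their sum, then $p_0=1-s/\pi$ and $p_i=(s-\theta_i)/\pi$. A classical identity of spherical trigonometry now reads $V^2=4\prod_i\sin(\pi p_i)$. Hence $p_i\ge m^2/4\pi$, and $O(\epsilon^{-2}m^{-2})$ noiseless bits of $\varphi_1$ give every $p_i$, and so $V$, with relative error $\epsilon$. A second layer raises the exponent from $2$ to at least $4$, while the features of Theorem~\ref{thm:main}(b) lower it to $1$.

\subsection{The features and the recovery of $V$}\label{sec:features}

Our features use a single projection ($D=1$) and a constant $K\ge1$, chosen later. Draw $T=(T_1,\dots,T_{k-1})$ with density proportional to $(1+|T|)^{-1}$ on the ball $|T|\le K/m$, and draw $e_1,\dots,e_{k-1}\in\{0,1\}$ uniformly. Choose $T_k$ and $e_k\in\{0,1\}$ so that $\sum_{i\le k}T_i=0$ and $\sum_{i\le k}e_i$ is even. Put
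\[
\chi_i(t)=\sign(t)^{e_i}\,|t|^{\mathrm{i}T_i},\qquad
\chi(z)=\prod_{i=1}^k\chi_i(z_i).
\]
Finally draw $\zeta_1,\dots,\zeta_k$ uniformly from the complex unit circle. All these draws are independent, and together they define one feature.

A point $x$ picks a uniform label $I\in[k]$, and then a bit $b\in\{-1,1\}$ with mean
\[
\operatorname{Re}\bigl(\zeta_I\chi_I(\langle Z,x\rangle)\bigr).
\]
The \emph{labelled} feature stores $(I,b)$ and has $2k$ values. The \emph{one-bit} feature stores only $b$. From the symbols of $x_1,\dots,x_k$ the decoder forms, in the two cases,
\begin{equation}\label{eq:Y}
Y=(2k)^k\,\overline{\zeta_1\cdots\zeta_k}\,\prod_{l=1}^k b_l\mathbf 1[I_l=l]
\qquad\text{or}\qquad
Y=(2k)^k\,\overline{\zeta_1\cdots\zeta_k}\,\prod_{l=1}^k b_l .
\end{equation}
Write $\Phi_G(\chi)=\E[Y\mid\chi]$ when the tuple has Gram matrix $G$. Given $N$ independent features, the decoder fits $\Phi_{G'}$ to the pairs $(\chi,Y)$ by least squares, over a finite set of matrices $G'$. It reports the volume of the best fit.

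\subsection{Intuition behind the construction}

For a typical tuple of volume $m$, the vector $X=(\langle Z,x_i\rangle)_{i\le k}$ lies within about $m$ of a hyperplane in $\R^k$. We have to measure this thickness while treating the coordinates separately. For two unit vectors the hyperplane is $z_1=z_2$ or $z_1=-z_2$, and one feature can be tuned to both. For $k\ge3$ the hyperplane is unknown and has $k-1$ degrees of freedom. A product of Fourier features with frequencies of size $1/m$ responds only if the frequency vector is within $O(1)$ of the normal line. This has probability about $m^{k-1}$.

All these hyperplanes, however, are invariant under dilation. After taking logarithms, dilation becomes translation in the known direction $(1,\dots,1)$. The condition $\sum T_i=0$ uses this symmetry and saves one factor of $m$. The exponent $4$ comes from a different method, which is to estimate every entry of $G$ to within $m^2$. Theorem~\ref{thm:main}(a) says that one of these two methods is always optimal.

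\subsection{Previous work on quantized random projection}

Signs of projections \cite{Charikar}, finer quantizers \cite{LMS} and periodic one-bit quantizers \cite{Boufounos} have been used to estimate inner products and distances. The last of these is related to random Fourier features \cite{RR}, and our features can be seen as its multiplicative analogue. Covariance and correlation estimation from few bits are studied in \cite{DMR,HLPS}. Estimating $G$ with an additive error in this way gives the bound $m^{-4}$ of Theorem~\ref{thm:main}(c), which is routine and is included for completeness. Three-way resemblance of sets is estimated from short hashes in \cite{LKG}. We know of no earlier study of small volumes with features that take boundedly many values.

For $\gamma>0$ our features are componentwise locally private channels in the sense of Amorino and Gloter \cite{AG}. Their general bound controls the divergence between outputs by the total variation distance between inputs. For our hard instances that distance is of order $\epsilon$ for every $m$, so a different argument is needed.

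Several of our tools are known. The density in Section~\ref{sec:construction} is the angular central Gaussian density \cite{Tyler} in logarithmic coordinates. Fitting a model to randomly chosen generalized moments is the method of compressive learning \cite{GBKT}. Lemma~\ref{lem:smooth} is a dimension-free Gaussian form of the smoothing property of the Radon transform \cite{Natterer}, and Lemma~\ref{lem:sqrt} is a Gaussian form of an inequality of Lions and Villani \cite{LV}. We prove the versions that we use.

\subsection{Volume compression beyond one-bit features}

Our lower bounds concern random features, and they do not apply to arbitrary sketches. For fixed $k,\epsilon,\delta$, one can take $O(1)$ Gaussian projections and round each of them to $O(\log\frac1m)$ bits. Theorem~\ref{thm:noiseless} shows that this precision is needed: if $k\ge3$ and $N=m^{-o(1)}$, then $\log q=\Omega(\log\frac1m)$. For pairs, a few precise coordinates can be traded for polylogarithmically many one-bit coordinates. For triples no such trade is possible.

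\subsection{Outline of the paper}

Section~\ref{sec:construction} shows that tuples with different volumes have well separated functions $\Phi_G$. Section~\ref{sec:recovery} deduces the upper bounds. Section~\ref{sec:lower} proves the lower bounds for all schemes, and Section~\ref{sec:deep} proves Theorem~\ref{thm:deep}. Four technical lemmas are in the appendix.

\subsection{Notation and preliminaries}

A \emph{Gram matrix} is a $k\times k$ positive semidefinite matrix with unit diagonal. The letters $c,C$ denote positive constants that depend only on $k,q,\gamma$ and may change between occurrences. A subscript $\epsilon$ allows dependence on $\epsilon$. For a matrix, $\|\cdot\|$ is the largest absolute value of an entry. By Cramer's rule and Hadamard's inequality,
\begin{equation}\label{eq:inverse}
\|G^{-1}\|\le V(G)^{-2}.
\end{equation}
Pinsker's inequality and the formula for the divergence between Gaussians give
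\begin{equation}\label{eq:tv}
\TV\bigl(\cN(0,G)^{\otimes D},\cN(0,G')^{\otimes D}\bigr)\le C\sqrt D\,\|G^{-1}\|\,\|G-G'\|.
\end{equation}

We use the following standard facts \cite[Chapter 2]{Tsybakov}. If a test between two laws errs with probability at most $\delta$ under each, then $\TV\ge1-2\delta$ and $\mathrm{KL}\ge\log\frac1{4\delta}$. For probability vectors $p,p'$,
\[
\mathrm{KL}(p\,\|\,p')\le\sum_s\frac{(p_s-p_s')^2}{p_s'},\qquad
\TV(p,p')^2\le H^2(p,p'):=\sum_s\bigl(\sqrt{p_s}-\sqrt{p'_s}\bigr)^2 .
\]
On product laws, $\mathrm{KL}$ is additive and $H^2$ is subadditive.

Let $\nu$ be the standard Gaussian measure on $\R^D$. We write $F^{(n)}$ for the degree $n$ part of the Hermite expansion of $F$. The Ornstein--Uhlenbeck operator $L=z\cdot\nabla-\sum_i\partial_i^2$ satisfies $LF^{(n)}=nF^{(n)}$ and $\langle Lu,v\rangle=\int\nabla u\cdot\nabla v\,d\nu$. Put $U_t=e^{-tL}$. If $S,S'$ are standard Gaussian vectors with correlation $\theta$, then
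\begin{equation}\label{eq:mehler}
\E F(S)F'(S')=\sum_{n\ge0}\theta^n\langle F^{(n)},F'^{(n)}\rangle .
\end{equation}

\section{The construction of the features}\label{sec:construction}

This section proves the following property of the features of Section~\ref{sec:features}.

\begin{corollary}\label{cor:sep}
Let $k\ge3$. One can choose $K$ so that, whenever $V(G)\ge m$ and $V(G')\ge(1+\epsilon)V(G)$,
\[
\E_\chi|\Phi_G(\chi)-\Phi_{G'}(\chi)|^2\ge\eta^2 .
\]
Here $\eta^2=c\,\epsilon^2m^{k-2}$ for labelled features, and $\eta^2=c_\epsilon m^{k-2}$ for one-bit features.
\end{corollary}

We first identify $\Phi_G$ as a Fourier transform. Let $M$ be the multiplicative group of vectors $z\in\R^k$ with nonzero coordinates, modulo nonzero scalars. The signs of $z_i/z_k$ and the numbers $y_i=\log|z_i/z_k|$, $i<k$, identify $M$ with $\{-1,1\}^{k-1}\times\R^{k-1}$. We give $M$ the product of counting measure and Lebesgue measure, and $\nabla$ denotes the gradient in $y$. Note that $\partial_{y_i}=z_i\partial_{z_i}$.

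The functions $\chi$ of Section~\ref{sec:features}, with $T$ unrestricted, are the characters of $M$. Put $\hat h(\chi)=\int_M h\chi$. With $d\chi$ a suitable multiple of counting measure in $e$ times Lebesgue measure in $T$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int|\hat h|^2\,d\chi=\|h\|_2^2,\qquad \int|T|^2|\hat h|^2\,d\chi=\|\nabla h\|_2^2 .
\end{equation}

Let $X\sim\cN(0,G)$ with $V=V(G)>0$. Write $X=s(u,1)$, integrate out $s$ with the Jacobian $|s|^{k-1}$, and pass from $u$ to $y$. This shows that the class of $X$ in $M$ has density
\[
\rho_G(z)=\frac{\omega_k\,|z_1\cdots z_k|}{V\,(z^TG^{-1}z)^{k/2}},\qquad \omega_k=\pi^{-k/2}\Gamma(k/2).
\]
For a permutation $\pi$ of $[k]$, let $G^\pi$ be the Gram matrix of the permuted tuple. We claim that
\begin{equation}\label{eq:Phi}
\Phi_G=\hat\rho_G\quad\text{(labelled features)},\qquad
\Phi_G=\sum_\pi\hat\rho_{G^\pi}\quad\text{(one-bit features)}.
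\end{equation}
Given $\chi$, $\zeta$ and $X_l=\langle Z,x_l\rangle$, the $k$ factors of each product in \eqref{eq:Y} are independent, and
\[
\E\bigl[b_l\mathbf 1[I_l=i]\bigr]=\frac1{2k}\Bigl(\zeta_i\chi_i(X_l)+\overline{\zeta_i\chi_i(X_l)}\Bigr).
\]
Expand the product and average over $\zeta$. Only the terms containing each $\zeta_i$ exactly once, unconjugated, remain. Averaging over $X$ gives \eqref{eq:Phi}.

It is convenient to represent points of $M$ as $z=G^{1/2}w$ with $w\in S^{k-1}$. If $w$ is uniform, then $z$ has density $\rho_G$. The rows of $G^{1/2}$ are unit vectors, so $|z_i|\le1$. By \eqref{eq:inverse}, the rows of $G^{-1/2}$ have length at most $1/V$. Since $\partial_{y_i}\log\rho_G=1-kz_i(G^{-1/2}w)_i$, we obtain
\begin{equation}\label{eq:basic}
\|\rho_G\|_2^2\le\sup\rho_G\le \frac CV,\qquad |\nabla\log\rho_G|\le\frac CV .
\end{equation}
In the same coordinates,
\begin{equation}\label{eq:ratio}
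\frac{\rho_{G'}}{\rho_G}=R_A(w):=\frac{(\det A)^{1/2}}{(w^TAw)^{k/2}},\qquad A=G^{1/2}G'^{-1}G^{1/2}.
\end{equation}
Multiplying $A$ by a positive scalar does not change $R_A$.

\begin{theorem}\label{thm:sep}
Let $V=V(G)>0$ and $V(G')\ge(1+\epsilon)V$.
\begin{enumerate}
\item[(i)] If $h=\rho_G-\rho_{G'}$, then $\|h\|_2^2\ge c\,\epsilon^2/V$ and $\|\nabla h\|_2\le (C/V)\|h\|_2$.
\item[(ii)] If $h=\sum_\pi(\rho_{G^\pi}-\rho_{G'^\pi})$, then $\|h\|_2^2\ge c_\epsilon/V$ and $\|\nabla h\|_2\le (C_\epsilon/V)\|h\|_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of the matrix $A$ in \eqref{eq:ratio}, and let $\Delta=\Delta(A)=1-\lambda_-/\lambda_+$. The matrix $G'-G$ has zero diagonal, so it is not positive definite. Hence $\lambda_+\ge1$ and $\lambda_-\ge1-\Delta$. It follows that
\[
1-k\Delta\le(1-\Delta)^k\le\det A\le(1+\epsilon)^{-2}\le1-\epsilon,
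\]
and therefore
\begin{equation}\label{eq:Delta}
\Delta\ge\epsilon/k .
\end{equation}

Let $w_\pm$ be unit eigenvectors for $\lambda_\pm$, and let $\Omega_\pm=\{w\in S^{k-1}:\langle w,w_\pm\rangle^2\ge3/4\}$. On $\Omega_+$ we have $w^TAw\ge\lambda_+(1-\Delta/4)$, and on $\Omega_-$ we have $w^TAw\le\lambda_+(1-3\Delta/4)$. So every value of $R_A$ on $\Omega_-$ is at least $1+\Delta/2$ times every value on $\Omega_+$. As $(1+\Delta/2)(1-\Delta/5)\ge1+\Delta/5$, the inequality $|R_A-1|\ge\Delta/5$ holds throughout one of the two sets. Their measure depends only on $k$, so Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:L2}
\|h\|_2^2\ge c\,\Delta^2/V .
\end{equation}
Together with \eqref{eq:Delta}, this is the first claim.

For the second claim, write
\[
\nabla h=h\,\nabla\log\rho_G-\rho_{G'}\nabla\log\frac{\rho_{G'}}{\rho_G},\qquad
\partial_{y_i}\log\frac{\rho_{G'}}{\rho_G}=-kz_i\Bigl[G^{-1/2}\Bigl(\frac{Aw}{w^TAw}-w\Bigr)\Bigr]_i .
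\]
The vector in round brackets has length at most $(\lambda_+-\lambda_-)/\lambda_-=\Delta/(1-\Delta)$. Thus $|\nabla\log(\rho_{G'}/\rho_G)|\le C\Delta/V$ when $\Delta\le1/2$. When $\Delta>1/2$, the same bound follows from \eqref{eq:basic} applied to $G$ and $G'$. By \eqref{eq:basic} and \eqref{eq:L2},
\[
\|\nabla h\|_2\le\frac CV\|h\|_2+\frac{C\Delta}{V^{3/2}}\le\frac CV\|h\|_2 .
\]

(ii) By \eqref{eq:basic} we have $\|\nabla h\|_2\le CV^{-3/2}$, so it is enough to prove the first claim. Suppose that it fails for some $\epsilon$. Then there is a sequence of pairs $G,G'$, satisfying the hypothesis, along which $V\|h\|_2^2\to0$. By Lemma~\ref{lem:weight},
\[
\frac h{\rho_G}=\sum_\pi R_{A_\pi}-\sum_\pi R_{A'_\pi}\longrightarrow0
\]
in measure on $S^{k-1}$, where $A_\pi=G^{1/2}(G^\pi)^{-1}G^{1/2}$ and $A'_\pi=G^{1/2}(G'^\pi)^{-1}G^{1/2}$.

Rescale each of these matrices to have largest eigenvalue $1$, and pass to a subsequence along which they all converge. If a limit is singular, the corresponding term tends to zero off its kernel, and hence almost everywhere. If a limit $B$ is nonsingular, the term tends to $R_B$ uniformly. We obtain a relation $\sum\pm R_B=0$ among the nonsingular limits. The identity permutation contributes the term $+R_{\mathrm{Id}}$. Applying \eqref{eq:Delta} to $G$ and $G'^\pi$ shows that every negative term has $\Delta(B)\ge\epsilon/k$, and so $B\ne\mathrm{Id}$. After collecting equal terms, $R_{\mathrm{Id}}$ therefore has a positive coefficient. This contradicts Lemma~\ref{lem:indep}.
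\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
By \eqref{eq:Phi}, $\Phi_G-\Phi_{G'}=\hat h$, with $h$ as in the relevant part of Theorem~\ref{thm:sep}. Choose $K=C$ or $K=C_\epsilon$ so that $\|\nabla h\|_2\le\frac K{2V}\|h\|_2$ for all admissible $G,G'$. By \eqref{eq:planch},
\[
\int_{|T|\le K/V}|\hat h|^2\,d\chi\ge\tfrac34\|h\|_2^2 .
\]
The integral of $(1+|T|)^{-1}$ over the ball $|T|\le K/m$ in $\R^{k-1}$ is at most $C(K/m)^{k-2}$. Since $m\le V\le1$, the density of $\chi$ is at least $c\,(m/K)^{k-2}\,V/K$ wherever $|T|\le K/V$. Hence
\[
\E_\chi|\hat h(\chi)|^2\ge c\,K^{-(k-1)}m^{k-2}\,V\|h\|_2^2 ,
\]
and Theorem~\ref{thm:sep} finishes the proof.
\end{proof}

\section{The recovery of $V$ from the features}\label{sec:recovery}

We now prove the upper bounds. It remains to account for the noise and to show that least squares detects the separation in Corollary~\ref{cor:sep}.

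\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use labelled features if $q\ge2k$ and one-bit features otherwise. Replace each symbol by a uniform element of $[q]$ with probability $q\gamma$. Define the factors $b_l\mathbf 1[I_l=l]$ and $b_l$ in \eqref{eq:Y} to be zero on unused symbols. They then have mean zero on a uniform symbol. So, after dividing $Y$ by $(1-q\gamma)^k$, we still have $\E[Y\mid\chi]=\Phi_G(\chi)$ with $\Phi_G$ as in \eqref{eq:Phi}, and $|Y|\le C$.

If $V(G)\ge m$, then \eqref{eq:inverse}, \eqref{eq:tv} and \eqref{eq:Phi} give $\sup|\Phi_G-\Phi_{G'}|\le Cm^{-2}\|G-G'\|$. Let $\mathcal G$ be a maximal $c\eta m^2$-separated set of Gram matrices of volume at least $m$. Then $|\mathcal G|\le(C/\eta m^2)^{k^2}$. If $G$ is the true Gram matrix, some $G_0\in\mathcal G$ satisfies $\sup|\Phi_G-\Phi_{G_0}|\le\eta/4$.

Let $(\chi^j,Y_j)$, $j\le N$, come from independent features. The decoder chooses $\hat G\in\mathcal G$ minimizing $\sum_j|Y_j-\Phi_{\hat G}(\chi^j)|^2$, and reports $V(\hat G)$. For $G'\in\mathcal G$ put
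\[
\xi_j(G')=|Y_j-\Phi_{G'}(\chi^j)|^2-|Y_j-\Phi_G(\chi^j)|^2,\qquad
\mu(G')=\E_\chi|\Phi_{G'}-\Phi_G|^2 .
\]
The $\xi_j(G')$ are independent with mean $\mu(G')$, and $|\xi_j(G')|\le C|\Phi_{G'}(\chi^j)-\Phi_G(\chi^j)|$. They are therefore bounded by $C$ and have variance at most $C\mu(G')$. By Bernstein's inequality, with probability at least $1-2|\mathcal G|e^{-cN\eta^2}$ their averages satisfy
\[
|\bar\xi(G')-\mu(G')|\le\tfrac14\bigl(\mu(G')+\eta^2\bigr)\qquad\text{for all }G'\in\mathcal G .
\]
On this event,
\[
\tfrac34\mu(\hat G)-\tfrac14\eta^2\le\bar\xi(\hat G)\le\bar\xi(G_0)\le\tfrac5{64}\eta^2+\tfrac14\eta^2 ,
\]
so $\mu(\hat G)<\eta^2$. By Corollary~\ref{cor:sep}, applied in both orders, $V(\hat G)$ and $V(G)$ differ by a factor less than $1+\epsilon$. Taking $N=\lceil C\eta^{-2}\log(2|\mathcal G|/\delta)\rceil$ gives both bounds in (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
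Store $b=\sign\langle Z,x\rangle$, with noise as above. Then
\[
\E b_ib_j=(1-q\gamma)^2f(G_{ij})\quad(i\ne j),\qquad f(t)=\tfrac2\pi\arcsin t .
\]
The inverse $\sin(\pi t/2)$ of $f$ is Lipschitz. By Hoeffding's inequality, $C\epsilon^{-2}m^{-4}\log\frac1\delta$ features give all entries of $G$ to within $c\epsilon m^2$, with probability at least $1-\delta$. The determinant is a Lipschitz function of entries in $[-1,1]$, so we obtain $V^2$ to within $\epsilon m^2\le\epsilon V^2$.
\end{proof}

\section{Lower bounds for arbitrary features}\label{sec:lower}

Theorems~\ref{thm:main}(a) and~\ref{thm:noiseless} use the same hard tuples. Each consists of two orthonormal systems whose spans nearly share a random line. We show that, on average over this line, the law of any feature changes slowly as the spans approach each other.

Let $r=\lfloor k/2\rfloor$ and $r'=\lceil k/2\rceil$. Let $a\in S^{r-1}$ and $a'\in S^{r'-1}$ be independent and uniform. For $t>0$ consider
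\[
G(t)=\begin{pmatrix}\mathrm{Id}_r&e^{-t}a\,a'^T\\ e^{-t}a'a^T&\mathrm{Id}_{r'}\end{pmatrix},\qquad V(G(t))^2=1-e^{-2t}.
\]
Let $t_0<t_1$ correspond to the volumes $m$ and $(1+3\epsilon)m$. Then
\begin{equation}\label{eq:t}
t_0\ge m^2/2,\qquad t_1-t_0\le C\epsilon m^2 .
\end{equation}
Since $1+\epsilon<(1-\epsilon)(1+3\epsilon)$, a successful scheme distinguishes $G(t_0)$ from $G(t_1)$ with error at most $\delta$, for every $a,a'$.

Fix a feature $\sigma$ on $\R^D$ and a pattern $s\in[q]^k$. Let $p_s(t)$ be the probability that the tuple stores $s$. Put $X_i=Zx_i$ and
\[
W=\prod_{i\le r}\sigma_{s_i}(X_i),\qquad S=\sum_{i\le r}a_iX_i,\qquad F(z)=\E[W\mid S=z].
\]
Define $W',S',F'$ in the same way from $a'$ and the last $r'$ points. The functions $F,F'$ take values in $[0,1]$ and do not depend on $t$. The three Gaussian families $(X_i-a_iS)_{i\le r}$, $(X_{r+i}-a'_iS')_{i\le r'}$ and $(S,S')$ are uncorrelated, hence independent. Moreover $S$ and $S'$ have correlation $e^{-t}$. By \eqref{eq:mehler},
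\begin{equation}\label{eq:p}
p_s(t)=\langle F,U_tF'\rangle=\sum_ne^{-nt}\langle F^{(n)},F'^{(n)}\rangle .
\end{equation}
Define
\[
\Lambda^2=\sum_n(1+n)^{(r-1)/2}\|F^{(n)}\|_2^2,\qquad
\Lambda'^2=\sum_n(1+n)^{(r'-1)/2}\|F'^{(n)}\|_2^2 .
\]
The first quantity depends only on $a$ and the second only on $a'$. So Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:Lambda}
\E_{a,a'}\Lambda^2\Lambda'^2\le C_k ,
\end{equation}
uniformly in $D$, $q$, $\sigma$ and $s$. We also use the elementary inequality
\begin{equation}\label{eq:elem}
ne^{-nt}\le t^{-(1-\beta)_+}(1+n)^\beta\qquad(n,\beta\ge0,\ t>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Differentiate \eqref{eq:p}. Apply \eqref{eq:elem} with $\beta=\frac{r-1}4+\frac{r'-1}4=\frac{k-2}4$, and then the Cauchy--Schwarz inequality. This gives $|\dot p_s(t)|\le t^{-(1-\beta)_+}\Lambda\Lambda'$. By \eqref{eq:t} and \eqref{eq:Lambda},
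\[
\E_{a,a'}\bigl(p_s(t_1)-p_s(t_0)\bigr)^2\le C\epsilon^2m^{4-4(1-\beta)_+}=C\epsilon^2m^{\min(k-2,4)} .
\]
Every pattern has probability at least $\gamma^k$. So the divergence $\mathrm{KL}$ between the two laws of the pattern is, on average over $a,a'$, at most $C\epsilon^2m^{\min(k-2,4)}$.

The sequence of features has the same law under both hypotheses, and given this sequence the $N$ patterns are independent. We sum over the $N$ features and average over their choice. It follows that, for some $a,a'$, the two laws of the decoder's entire input have divergence at most $CN\epsilon^2m^{\min(k-2,4)}$. This divergence must be at least $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$.
\end{proof}

Without noise a pattern may be rare, and a small change in its probability may then be informative. We therefore need to control $\sqrt{p_s}$.

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
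In this proof, constants depend only on $k$. If $F$ or $F'$ vanishes almost everywhere, then $p_s\equiv0$ and the pattern contributes nothing. Otherwise $u=U_{t/2}F$ and $v=U_{t/2}F'$ are positive, bounded and smooth, with bounded derivatives. We have
\[
p_s(t)=\int uv\,d\nu,\qquad \dot p_s(t)=-\int\nabla u\cdot\nabla v\,d\nu .
\]
Two applications of the Cauchy--Schwarz inequality, followed by Lemma~\ref{lem:sqrt}, give
\[
\frac{\dot p_s(t)^2}{p_s(t)}\le\int\frac{|\nabla u|^2}u\,\frac{|\nabla v|^2}v\,d\nu\le9\,\|Lu\|_2\,\|Lv\|_2 .
\]
By \eqref{eq:elem} with $\beta=(r-1)/4$, we have $\|Lu\|_2\le Ct^{-(5-r)_+/4}\Lambda$. The same holds for $v$ with $r'$ and $\Lambda'$. Our choice of $r,r'$ gives $(5-r)_++(5-r')_+=(10-k)_+$. Therefore, by \eqref{eq:t} and \eqref{eq:Lambda},
\[
\E_{a,a'}\Bigl(\sqrt{p_s(t_1)}-\sqrt{p_s(t_0)}\Bigr)^2
\le(t_1-t_0)\int_{t_0}^{t_1}\E_{a,a'}\frac{\dot p_s(t)^2}{4p_s(t)}\,dt
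\le C\epsilon^2m^{4-(10-k)_+/2}.
\]
The exponent equals $\min((k-2)/2,4)$. Sum over the $q^k$ patterns and the $N$ features, and average over the choice of features. For some $a,a'$, the two laws of the decoder's input then satisfy
\[
(3/4)^2\le\TV^2\le H^2\le Cq^kN\epsilon^2m^{\min((k-2)/2,4)} .
\]
This is the lower bound. For $k\ge10$ it is matched by Theorem~\ref{thm:main}(c).
\end{proof}

\section{The lower bound for the maps $\varphi_\ell$}\label{sec:deep}

The first layer can turn a nearly singular Gram matrix into a well conditioned one, in which the volume shows only as a perturbation of size $m^2$. We prove that the later layers cannot amplify this perturbation.

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
In this proof, constants depend only on $k$. Take three unit vectors with pairwise inner products $-(1-\tau)/2$, where $0<\tau<1$, and add $k-3$ orthonormal vectors orthogonal to them. Then $V^2=\tau(3-\tau)^2/4\ge\tau$. Let $G_0,G_0'$ be the Gram matrices of this form with volumes $m$ and $2m$, so that $\|G_0-G'_0\|\le2m^2$.

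Suppose that $D_\ell\le c_0m^{-4}$. We show that, if $c_0$ is small and then $m$ is small enough, the two laws of the output of some layer are at total variation distance less than $3/4$. The same is then true of the final output, which rules out the decoder. Larger values of $m$ are covered by decreasing $c_k$.

Let $G_j$ be the Gram matrix after layer $j$. Given the past, layer $j$ consists of $D_j$ independent patterns $s\in\{-1,1\}^k$, each distributed as the signs of $\cN(0,G_{j-1})$. The matrix $G_j$ is the average of $ss^T$. Its conditional mean is $f(G_{j-1})$, where $f(t)=\frac2\pi\arcsin t$ acts entrywise. Define $G_j'$ in the same way. Couple the two runs optimally, neuron by neuron, and independently within each layer.

\emph{The first layer.} Three centered Gaussian signs take the value $(s_1,s_2,s_3)$ with probability $\frac18\bigl(1+\sum_{i<l}s_is_lf(G_{il})\bigr)$. The other $k-3$ signs are independent and uniform. So each neuron of the first layer differs between the two runs with probability at most $Cm^2$. If $D_1<1/m$, the first layers agree with probability at least $1-Cm$, and we are done. Assume from now on that $D_1\ge1/m$.

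\emph{The middle layers.} Let $J$ be the least $j\ge2$ with $D_j\le c_0m^{-4}(10/9)^j$. Then $J\le\ell$. Let $\mathcal K$ be the set of Gram matrices with
\[
|G_{il}|\le\tfrac12\quad(i\ne l),\qquad \sum_{l\ne i}|G_{il}|\le\tfrac34\quad\text{for all }i .
\]
Every $G\in\mathcal K$ has smallest eigenvalue at least $1/4$. The function $f$ is $\frac34$-Lipschitz on $[-\frac12,\frac12]$, and $f(\frac12)=\frac13$. Hence, if $G\in\mathcal K\cup\{G_0,G_0'\}$, every Gram matrix within $1/(12k)$ of $f(G)$ lies in $\mathcal K$. Let $\mathcal E_j$ be the event that $G_i,G'_i\in\mathcal K$ for $1\le i\le j$. By Hoeffding's inequality,
\[
\prob(\mathcal E_{J-1}^c)\le C\sum_{j<J}e^{-cD_j}\le Ce^{-c/m}+C\sum_{j\ge2}\exp\bigl(-c\,c_0m^{-4}(10/9)^j\bigr).
\]
For fixed $c_0$, this tends to zero with $m$.

Put $\Delta_j=\|G_j-G_j'\|$ and $\alpha_j=\E[\Delta_j\mathbf 1_{\mathcal E_j}]$, so that $\alpha_1\le Cm^2$. Let $j\ge2$, and condition on a past in $\mathcal E_{j-1}$. By \eqref{eq:tv}, each neuron of layer $j$ differs between the runs with probability at most $C\Delta_{j-1}$. So each entry of $G_j-G_j'$ has variance at most $C\Delta_{j-1}/D_j$, and its mean is at most $\frac34\Delta_{j-1}$ in absolute value. The conditional mean of $\Delta_j$ is therefore at most
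\[
\tfrac34\Delta_{j-1}+C\sqrt{\Delta_{j-1}/D_j}\le\tfrac45\Delta_{j-1}+C/D_j .
\]
If $m^2\le c_0$, this gives $\alpha_j\le\frac45\alpha_{j-1}+Cm^2(9/10)^j$ for $2\le j<J$. By induction, $\alpha_{J-1}\le Cm^2(9/10)^J$, with $C$ independent of $c_0$.

\emph{Layer $J$.} Apply \eqref{eq:tv} to the $D_J$ Gaussian vectors whose signs form this layer. The two laws of its output are at total variation distance at most
\[
\prob(\mathcal E_{J-1}^c)+C\sqrt{D_J}\,\alpha_{J-1}\le\prob(\mathcal E_{J-1}^c)+C\sqrt{c_0}.
\]
This is less than $3/4$ when $c_0$, and then $m$, are small enough.
\end{proof}

\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:weight}
For every $\beta>0$ there is $c(k,\beta)>0$ with the following property. If $|h|\ge\tau\rho_G$ at the points $G^{1/2}w$, for a set of $w\in S^{k-1}$ of normalized measure at least $\beta$, then $\|h\|_2^2\ge c(k,\beta)\,\tau^2/V(G)$.
\end{lemma}

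\begin{proof}
Let $w$ be uniform and $z=G^{1/2}w$. Then $\|h\|_2^2=\E[\rho_G(z)(h(z)/\rho_G(z))^2]$. Each $z_i$ is distributed as $w_1$. Choose $\theta>0$ with $\prob(|w_1|<\theta)\le\beta/2k$. With probability at least $\beta/2$, we have both $|h|\ge\tau\rho_G$ and $\rho_G(z)=\omega_k|z_1\cdots z_k|/V\ge\omega_k\theta^k/V$.
\end{proof}

\begin{lemma}\label{lem:indep}
If $B_1,\dots,B_p$ are positive definite and pairwise nonproportional, then the functions $(w^TB_jw)^{-k/2}$ on $S^{k-1}$ are linearly independent.
\end{lemma}

\begin{proof}
By homogeneity, a linear relation extends to $\R^k\setminus\{0\}$. For generic $w_0,w_1$, the ratios $w_0^TB_jw_0/w_1^TB_jw_1$ are distinct. The quadratics $Q_j(s)=(w_0+sw_1)^TB_j(w_0+sw_1)$ are then positive on $\R$ and pairwise nonproportional. Each has one root in the upper half-plane, and these roots are distinct. Continue the relation $\sum_jc_jQ_j^{-k/2}=0$ analytically along a path that approaches the root of $Q_i$ and avoids the other roots. Only $Q_i^{-k/2}$ is unbounded along this path, so $c_i=0$.
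\end{proof}

\begin{lemma}\label{lem:smooth}
Let $X_1,\dots,X_r$ be independent with law $\nu$, and let $W\in L^2(\nu^{\otimes r})$. For $a\in S^{r-1}$ put $F_a(z)=\E[W\mid\sum_ia_iX_i=z]$. If $a$ is uniform, then
\[
\E_a\sum_n(1+n)^{(r-1)/2}\|F_a^{(n)}\|_2^2\le C_r\|W\|_2^2 ,
\]
where $C_r$ does not depend on $D$.
\end{lemma}

\begin{proof}
The map $J_aF=F(\sum_ia_iX_i)$ is an isometry from $L^2(\nu)$ into $L^2(\nu^{\otimes r})$ that preserves Hermite degree, and $F_a=J_a^*W$. Fix $n$ and put $A=\E_a\|F_a^{(n)}\|_2^2$. Then $A=\langle W^{(n)},\E_aJ_aF_a^{(n)}\rangle$. Let $b$ be an independent copy of $a$. By \eqref{eq:mehler},
\[
\bigl\|\E_aJ_aF_a^{(n)}\bigr\|_2^2=\E_{a,b}\langle a,b\rangle^n\langle F_a^{(n)},F_b^{(n)}\rangle
\le\E_{a,b}|\langle a,b\rangle|^n\,\frac{\|F_a^{(n)}\|_2^2+\|F_b^{(n)}\|_2^2}2=A\,\E|b_1|^n .
\]
Hence $A\le\E|b_1|^n\,\|W^{(n)}\|_2^2$. Finally,
\[
\E|b_1|^n=\frac{\Gamma(r/2)\,\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma((n+r)/2)}\le C_r(1+n)^{-(r-1)/2},
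\]
and we sum over $n$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
If $u>0$ is bounded and smooth on $\R^D$, with bounded derivatives, then
$\bigl\||\nabla u|^2/u\bigr\|_2\le3\|Lu\|_2$ in $L^2(\nu)$.
\end{lemma}

\begin{proof}
By adding a positive constant to $u$ and letting it decrease to zero, we may assume that $u$ is bounded away from zero. Then $A=\int|\nabla u|^4u^{-2}\,d\nu$ is finite. Gaussian integration by parts gives
\[
A=-\int\nabla(u^{-1})\cdot|\nabla u|^2\nabla u\,d\nu
=\int\frac{2\,\nabla u^T(\nabla^2u)\nabla u-|\nabla u|^2Lu}{u}\,d\nu
\le A^{1/2}\bigl(2\|\nabla^2u\|_2+\|Lu\|_2\bigr),
\]
where the Hessian carries the Frobenius norm. The claim follows because
\[
\|\nabla^2u\|_2^2=\sum_nn(n-1)\|u^{(n)}\|_2^2\le\|Lu\|_2^2.\qedhere
\]
\end{proof}

\end{document}
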